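# Information Losses from Random, Selected and Adaptively Selected Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the information that a learned representation loses to finite data depends on the way its labels are collected. The features take $n$ values with a known distribution, there are $k$ classes and $m$ labels, and the representation satisfies $I(X;Z)\le R$. The paper finds the minimax loss, up to constants depending on $k$, for random labels, for labels selected in one shot, and for labels selected adaptively. With four or more classes and large $m$, the loss has the product form $(R/\log n)^a\,n^{1/2-1/(k-1)}/\sqrt m$, where $a$ is $1/2$, $1-1/(k-1)$ and $1$ in the three cases. A loss linear in $I(X;Z)$ at the optimal scale is therefore attainable, but only adaptively. Two rounds suffice, and the selection does not need to know $R$. With two or three classes and $R\ge1$, selected labels give a loss of order $n/m+1/\sqrt m$, and random labels multiply the first term by $\log^2(em/n)$.

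## I. Introduction

A representation trained on finitely many labels carries less information about the class than the best representation of the same rate. Foggo, Yu, Shi and Gao [1] call this shortfall the type two information loss. They propose that it is governed by a product of two factors. One is $I(X;Z)$, which belongs to the architecture, and the other belongs to the training set. They also suggest that the two factors can be optimized separately.

This raises a question. If the labels are chosen as well as possible, is the loss linear in $I(X;Z)$, and can they be chosen without knowing how much the representation will compress?

We answer the question for finite feature spaces. Put

$$d=k-1,\qquad \tau=\frac nm,\qquad w=\frac{R}{\log n},\qquad \Lambda=n^{1/2-1/d}.$$

For $m\ge n\ge3$ and $1\le R\le\log n$, we prove that the worst loss at rates up to $R$ has minimax order

$$\tau_*+\frac{1+w^a\Lambda}{\sqrt m},\tag{1}$$

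where $\tau_*$ and $a$ depend on the protocol as follows.

| Labels | $\tau_*$ | $a$ |
|---|---|---|
| random | $\tau\log^2(e/\tau)$ | $1/2$ |
| selected in one shot | $\tau$ | $1-1/d$ |
| selected adaptively | $\tau$ | $1$ |

We assume no margin condition and no lower bound on any probability. In each row, a single data set serves every rate, and the encoder is the ordinary bottleneck solution for the observed label frequencies.

Section II fixes the setting and Section III reviews earlier work. Section IV proves the upper bounds and Section V the lower bounds. Section VI concludes. The lemmas are proved in the Appendix.

## II. Notation and Assumptions

Logarithms are natural. The feature $X$ takes at most $n$ values and has law $\pi$. As in [1], $\pi$ is known and only the conditional law of the class $Y\in\{1,\dots,k\}$ is estimated. A *model* is a family $u=(u_x)$ of points in the probability simplex $\Delta\subset\mathbb R^k$. We write $u$ for the true model and $v$ for an estimate. A subscript, as in $H_v(Y|Z)$, shows which model is in use. An *encoder* is a finite-valued $Z$ with $Y-X-Z$. Its *rate* $I(X;Z)$ does not depend on the model.

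We write $D$ for relative entropy and $h_2$ for binary entropy. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $h^2\le D$. Scalar operations act on vectors coordinatewise. The positive constants $C,c$, and those in $\asymp$, depend only on $k$. Throughout, $m\ge n\ge3$, and $d,\tau,w,\Lambda,\tau_*,a$ are as in Section I.

**Definition 1.** A learner knows $\pi$ and a rate $I$. It makes $m$ queries, and each query $x$ returns a fresh label drawn from $u_x$. It then outputs an encoder $\hat Z$ of rate at most $I$. Its loss is

$$I^{(2)}_{Loss}(I)=\max_{I(X;Z)\le I}I_u(Y;Z)-I_u(Y;\hat Z).$$

The queries are *random* if they are independent draws from $\pi$. They are *one-shot* if the learner chooses them before seeing any label, and *adaptive* if they may depend on earlier labels. Learners may randomize. For each protocol, let

$$\mathcal L(n,m,R)=\sup_{I\le R}\ \sup_\pi\ \inf_{\text{learner}}\ \sup_u\ \mathbb E\,I^{(2)}_{Loss}(I).$$

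## III. Background

### A. Information Losses

The maximization in Definition 1 is the information bottleneck problem [3]. Its finite sample theory has mostly concerned the gap between true and estimated information. Still and Bialek [4] computed a perturbative bias that grows like $e^{I(X;Z)}/m$. Shamir, Sabato and Tishby [5] proved deviation bounds that hold uniformly over encoders and depend on the size and rate of the representation. Later bounds on the generalization gap involve the square root of a mutual information [6], [7]. These works treat random samples. We know of no matching bounds in them, or elsewhere in the literature, for the quantity $\mathcal L$.

### B. The Product Form and Data Selection

Let $\bar\delta=\frac12\mathbb E\|u_X-v_X\|_1$. Theorem 1 of [1] states that

$$|I_u(Y;Z)-I_v(Y;Z)|\le\bar\delta\,I(X;Z)+h_2(\bar\delta).$$

Foggo and Yu [2] build on this and study selection rules by bounding $\bar\delta$.

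We do not use the inequality, for two reasons. First, it does not hold as stated. If $X=Y=Z$ has law $(0.9,0.05,0.05)$ and $v$ always predicts the first class, the left side exceeds $0.39$ and the right side is below $0.37$. Second, $\bar\delta$ is at least of order $\sqrt{n/m}$ in the worst case under every protocol (Section V-D), which is too large to give (1).

### C. Tools

The upper bounds start from the optimality conditions of rate-distortion theory [8]. They use chaining over dyadic partitions in the manner of Dudley [9]. The lower bounds use Assouad's method [10]. Placing many small ties far apart is an idea from the quantization lower bound of Bartlett, Linder and Lugosi [11]. The tie that we replicate is an example of Soloff, Guntuboyina and Sen [12].

## IV. New Bounds on Information Losses

### A. Regularity of Optimal Encoders - Intuition and Setup

An arbitrary encoder can follow the label noise at every point. We show that an optimal encoder cannot. It has a resolution $\beta^{-1/2}$, and it is nearly affine at finer scales.

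Call $Z$ *reduced* for $v$ if it takes values in $\Delta$ and $Z=\mathbb E[v_X|Z]$. Replacing an encoder by its posterior under $v$ makes it reduced. This preserves $I_v(Y;Z)$ and cannot increase $I(X;Z)$ or $I_u(Y;Z)$. It is therefore enough to bound the loss of reduced encoders.

**Lemma 1.** *Let $Z$ be reduced and optimal for $v$ at a rate $I>0$, and let $\mu$ be its law. Either $Z=v_X$, in which case we set $\beta=\infty$, or there are $\beta\ge1$ and functions $\kappa_x(z)=\lambda_x\prod_yz_y^{\beta v_{xy}}$ such that*

$$\mathbb P(Z=z|X=x)=\kappa_x(z)\mu(z),\qquad \sum_x\pi_x\kappa_x(z)\le\Big(\sum_yz_y\Big)^\beta\ \text{ on }[0,\infty)^k.\tag{2}$$

*In the second case, $M=1+\beta D(v_X\|Z)+\max_y\log_+(v_{Xy}/Z_y)$ satisfies*

$$\mathbb P(M>t\,|\,Z)\le Ce^{-t/(2k)},\qquad \sqrt{\beta v_{Xy}}\,\Big|\log\frac{Z_y}{v_{Xy}}\Big|\le3M.\tag{3}$$

*Logarithmic terms with $v_{Xy}=0$ are read as zero.*

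Partition $\Delta$ into *cells of level $j\ge0$* according to the dyadic cube of side $2^{-j}$ that contains $\sqrt p$. The points $\sqrt p$ lie on a $d$-dimensional sphere, so a Hellinger ball of radius $r$ meets at most $C\max(1,2^jr)^d$ cells. For $A\subset\mathcal X$, let $u_A=\{u_x:x\in A\}$, and let $\nu_j(A)\le C2^{jd}$ count the cells that meet $u_A$.

Let $\mathcal P_j$ be the space of functions $g(x,y)$ with the following property: for each $y$ and each level $j$ cell, $g$ is a linear combination of $u_{x1},\dots,u_{xk}$ and $\log(u_{xy}+\tau)$ as $u_x$ ranges over that cell. These spaces increase with $j$ and do not depend on the data.

For $Z$ as in Lemma 1, define

$$f(x,y)=\mathbb E\Big[\log\frac{Z_y+\tau}{u_{xy}+\tau}\,\Big|\,X=x\Big],\qquad \omega(A)=\mathbb E\,\frac1{1+\beta\,h(Z,u_A)^2}.\tag{4}$$

Thus $\omega(A)\le1$ measures how often $Z$ falls near $u_A$. Given numbers $\varepsilon_x\ge\max\{h(u_x,v_x),\sqrt\tau\}$, put

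$$L_x=\log\frac{e\varepsilon_x^2}{\tau},\qquad \rho^2=\mathbb E[\varepsilon_X^2L_X^4],\qquad \|g\|_A^2=\sum_{x\in A}\sum_y\pi_x(u_{xy}+\varepsilon_x^2)g(x,y)^2.$$

These expectations are over $X$ and $Z$, with $v$ held fixed.

**Lemma 2.** *If $\beta=\infty$, then $\|f\|_{\mathcal X}\le C\rho$. Otherwise let $j_0=\lceil\log_2\sqrt{k\beta}\rceil$ and $f_0=0$. For each $i\ge1$ with $8^i\beta\tau\le1$ there is $f_i\in\mathcal P_{j_0+i}$ such that, for these $i$, for $i=0$, and for every $A$,*

$$\|f-f_i\|_A^2\le C\big(8^{-i}\omega(A)/\beta+\rho^2\big).$$

### B. The Label Noise

Suppose that $v_x$ is the empirical law of $N_x$ independent labels, with the counts fixed. If $N_x=0$, let $v_x$ be uniform. Define

$$\xi_A(g)=\sum_{x\in A}\sum_y\pi_x(v_{xy}-u_{xy})g(x,y).$$

When $N_x\ge1$ on $A$, give functions on $A\times\mathcal Y$ the Hilbert norm $|g|^2=\sum_{x\in A}\sum_y\pi_x(u_{xy}+1/N_x)g(x,y)^2$. Let $\zeta$ represent $\xi_A$ in this space, let $\Pi_j$ project onto the restriction of $\mathcal P_j$, and put

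$$T_j=2^{-j}|\Pi_j\zeta|,\qquad\gamma=\max_{x\in A}\frac{\pi_x}{N_x},\qquad\Gamma=\sum_{x\in A}\frac{\pi_x}{N_x},\qquad Q(A)^2=\sup_{j\ge0}4^{-j}\min\{\gamma\nu_j(A),\Gamma\}.$$

**Lemma 3.** *We have $\mathbb P(N_xh(u_x,v_x)^2>t)\le2ke^{-t/k}$, and*

$$\mathbb E|\zeta|^2\le k\Gamma,\qquad \mathbb ET_j^2\le C4^{-j}\min\{\gamma\nu_j(A),\Gamma\},\qquad \mathbb E\sup_jT_j\le CQ(A).$$

Since a minimum is at most any weighted geometric mean,

$$Q(A)\le C\sqrt\gamma\quad(d\le2),\qquad Q(A)\le C\gamma^{1/d}\,\Gamma^{1/2-1/d}\quad(d\ge3).\tag{5}$$

### C. Selecting the Labels - Theorem and Proof

Put $s=n^{-1/(2d)}$. The *sparse set* of a model $\tilde u$ consists of the points whose posteriors lie in regions of low probability:

$$A(\tilde u)=\{x:\ \mathbb P(h(\tilde u_X,\tilde u_x)\le4s)\le n^{-1/4}\}.$$

> **Construction 1 (Label selection).** Let $m\ge6n$. For smaller $m$, make any queries.
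>
> *One shot.* Query $x$ exactly $N_x=\lceil\frac m3(\pi_x+\frac1n)\rceil$ times.
>
> *Two rounds.* Query every point $\lceil m/(6n)\rceil$ times. Let $\tilde u$ be the observed frequencies and let $A=A(\tilde u)$. Then query $x$ another
> $$N_x=\Big\lceil\frac m6\Big(\pi_x+\frac1n+\frac{\pi_x1_A(x)}{\pi(A)}\Big)\Big\rceil$$
> times, omitting the last term if $A$ is empty. Form $v$ from the second round only.

Both rules use at most $m$ labels, and neither refers to the rate.

**Theorem 1.** *Let $n^{-1/(8d)}\le w\le1$ and $I\le R$. Collect labels at random or by Construction 1. Let $\hat Z$ be any maximizer of $I_v(Y;Z)$ at rate at most $I$. Then, for all $\pi$ and $u$,*

$$\mathbb E\,I^{(2)}_{Loss}(I)\le C\Big(\tau_*+\frac{1+w^a\Lambda}{\sqrt m}\Big).$$

*Proof.* The loss is at most $\log k$ and vanishes when $I=0$. So assume $m\ge6n$ and $I>0$.

*Step 1: linearization.* Let $Z=\hat Z$ be reduced for $v$, and let $Z^*$ be reduced and optimal for $u$. Conditional entropy is the least cross entropy, and $(z+\tau)/(1+k\tau)\in\Delta$ for $z\in\Delta$. Hence

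$$H_u(Y|Z)\le H_v(Y|Z)+\mathbb E\langle v_X-u_X,\log(Z+\tau)\rangle+k\tau,$$

$$H_v(Y|Z^*)\le H_u(Y|Z^*)-\mathbb E\langle v_X-u_X,\log(Z^*+\tau)\rangle+k\tau.$$

Let $f^*$ be the function in (4) formed from $Z^*$. Since $H_v(Y|Z)\le H_v(Y|Z^*)$,

$$I^{(2)}_{Loss}(I)\le\xi_{\mathcal X}(f)-\xi_{\mathcal X}(f^*)+2k\tau.$$

The set $B=\{x:N_x<m\pi_x/6\}$ is empty for selected labels. For random labels, Chernoff's bound gives $\mathbb E\pi(B)\le\sum_x\pi_xe^{-m\pi_x/8}\le C\tau$. As $|f|,|f^*|\le\log(2/\tau)$, the set $B$ contributes at most $C\tau_*$ in expectation.

We apply Lemma 3 conditionally on the counts and on the first round, if there is one. The function $f^*$ is deterministic, so $\xi_{B^c}(f^*)$ has mean zero. It remains to bound $\xi_{B^c}(f)$. Every subset of $B^c$ has $\gamma\le6/m$ and $\Gamma\le6\tau$.

*Step 2: chaining.* Take

$$\varepsilon_x^2=h(u_x,v_x)^2+\tau+1/\max(N_x,1).$$

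Fix $A\subset B^c$, so that $|g|\le\|g\|_A$. If $\beta=\infty$ or $\omega(A)/\beta<\rho^2$, Lemma 2 gives $|f|\le C\rho$.

Otherwise let $i^*$ be the largest $i$ with $8^{-i}\omega(A)/\beta\ge\rho^2$. Since $\rho^2\ge\tau$, Lemma 2 applies for $i\le i^*$. It gives $|f-f_{i^*}|\le C\rho$ and

$$|f_i-f_{i-1}|\le C\sqrt{\omega(A)}\,2^{-j_0-3i/2},\qquad f_i-f_{i-1}\in\mathcal P_{j_0+i}.$$

In all cases, therefore,

$$\xi_A(f)\le C\rho|\zeta|+C\,1\{\beta\rho^2\le1\}\sqrt{\omega(A)}\sum_{i\ge1}2^{-i/2}T_{j_0+i}.\tag{6}$$

For selected labels, $N_x\ge1/(6\tau)$, so $\mathbb E\varepsilon_x^4\le C\tau^2$ by Lemma 3. Since $\varepsilon_x^2L_x^4\le C\varepsilon_x^4/\tau$, we get $\mathbb E\rho^2\le C\tau$.

For random labels, $L_x\le C\log(e/\tau)$ and $\mathbb E[1/\max(N_x,1)]\le2/(m\pi_x)$. This gives $\mathbb E\rho^2\le C\tau\log^4(e/\tau)$.

In both cases Cauchy–Schwarz yields $\mathbb E[\rho|\zeta|]\le C\tau_*$.

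*Step 3: few classes or few labels.* Take $A=B^c$ in (6). The last term has mean at most $CQ(A)$. By (5), this is at most $C/\sqrt m$ if $d\le2$, and at most $C\Lambda/\sqrt m$ if $d\ge3$. If $m\le n^{1+2/d}$, then $\Lambda/\sqrt m\le\tau$. So only the case $d\ge3$, $m>n^{1+2/d}$ remains.

*Step 4: the dense points.* Let $A=A(\tilde u)$ for the two-round rule and $A=A(u)$ for the other protocols. By Lemma 3, the probability that $h(\tilde u_x,u_x)>s$ for some $x$ is at most $2kn\,e^{-s^2/(6k\tau)}$. This is at most $C\tau$, because $s^2\ge\sqrt\tau$ and $n\le\tau^{-d/2}$. Discarding this event, we have

$$\mathbb P(h(u_X,u_x)\le2s)\le n^{-1/4}\ \ (x\in A),\qquad \mathbb P(h(u_X,u_x)\le6s)>n^{-1/4}\ \ (x\notin A).\tag{7}$$

By the second inequality and a packing argument, $u_{A^c}$ is covered by at most $n^{1/4}$ balls of radius $12s$. For $2^js\ge1$, it follows that $\nu_j(A^c)\le Cn^{-1/4}2^{jd}$. For $2^js<1$, we have $4^{-j}\nu_j(A^c)\le Cs^{2-d}=C\Lambda$. Arguing as in (5), and using $\Lambda\ge n^{1/(2d)}$,

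$$m\,Q(A^c\setminus B)^2\le C\max\{\Lambda,\ n^{-1/(2d)}\Lambda^2\}\le Cw^2\Lambda^2.$$

So the last term of (6) for $A^c\setminus B$ has mean at most $Cw\Lambda/\sqrt m$.

*Step 5: the sparse points.* Suppose $\beta\rho^2\le1$ and put $\chi=1/(\beta s^2)$. By (3),

$$\mathbb E\,h(u_X,Z)^2\le2\rho^2+2\,\mathbb EM/\beta\le C/\beta,$$

so $\mathbb P(h(u_X,Z)>s)\le C\chi$.

Let $F$ be the event that $h(Z,u_A)\le s$ and $h(u_X,Z)\le s$. By (7), $F$ has probability at most $n^{-1/4}$ under the product of the laws of $X$ and $Z$. The Donsker–Varadhan inequality, applied to $\frac18(\log n)1_F$, gives

$$\tfrac18(\log n)\,\mathbb P(F)\le R+n^{-1/8}.$$

Thus $\mathbb P(F)\le16w$, and both $\omega(A)$ and $\pi(A)$ are at most $16w+C\chi$. In particular, $\pi(A)>32w$ forces $w\le C\chi$. Using also $\omega\le1$ and $\min(1,\chi)^{1/2}\le\chi^{1/8}$, we obtain

$$\sqrt{\omega(A\setminus B)}\le4\sqrt w\,1\{\pi(A)\le32w\}+C(2^{-j_0}/s)^{1/4}.$$

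Insert this in (6) for $A\setminus B$. The second summand contributes at most

$$Cs^{-1/4}\sum_j2^{-j/4}\,\mathbb ET_j\le\frac{Cs^{-1/4}}{\sqrt m}\sum_j2^{-5j/4}\min\{2^{jd/2},\sqrt n\}\le\frac{Cn^{-1/(8d)}\Lambda}{\sqrt m}\le\frac{Cw\Lambda}{\sqrt m}.$$

The first contributes at most $C\sqrt w\,Q(A\setminus B)$, and only when $\pi(A)\le32w$. In that case the pair $(\gamma,\Gamma)$ is at most a constant times

- $(1/m,\ \tau)$ for random labels,
- $(1/m,\ w\tau)$ for the one-shot rule,
- $(w/m,\ w\tau)$ for the two-round rule.

By (5), $\sqrt w\,Q(A\setminus B)\le Cw^a\Lambda/\sqrt m$ with $a=1/2$, $1-1/d$ and $1$, respectively. ∎

## V. Tightness of Bounds

### A. Setting

Each lower bound perturbs a base model $u$ on disjoint blocks $B_1,\dots,B_J\subset\mathcal X$. Let $\sigma_1,\dots,\sigma_J$ be independent fair signs. Put $\sigma(x)=\sigma_j$ on $B_j$ and $\sigma(x)=0$ elsewhere. The true model is

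$$u^\sigma_x=u_x+\theta\sigma(x)e_x$$

for fixed directions $e_x$. A bar denotes conditional expectation given the learner's transcript, which includes its randomness.

**Lemma 4.** *Suppose that $D(u_x^\sigma\|u_x)\le\delta$ always, and that the expected number of queries in the blocks is at most $m'$. Then the signs are independent given the transcript, and*

$$\sum_j\mathbb E\bar\sigma_j^2\le2\delta m',\qquad \mathbb EH_{u^\sigma}(Y|\hat Z)\ge\mathbb EH_{\bar u}(Y|\hat Z)-\delta\,\pi\Big(\bigcup_jB_j\Big).$$

### B. Lower Bounds - Two Classes

**Theorem 2.** *For $k\ge2$ and $R\ge1$, each protocol has $\mathcal L\ge c(\tau_*+1/\sqrt m)$.*

*Proof.* We use only two classes, called $0$ and $1$, and identify a posterior with the probability of class $1$. The perturbed posteriors are $\frac12\pm\theta$ with $\theta\le\frac14$, so we may take $\delta=4\theta^2$.

If $u_X$ equals $0,\frac12,1$ with probabilities $\frac{1-p}2,p,\frac{1-p}2$, then every encoder satisfies

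$$2H_u(Y|Z)\ge\log2+h_2(p)-I(X;Z).\tag{8}$$

To see this, let $Y'=1-Y$ when $u_X=\frac12$, and $Y'=Y$ otherwise. Then $2H(Y|Z)\ge H(Y,Y'|Z)\ge H(Y,Y')-I(X;Z)$.

*The term $1/\sqrt m$.* Take three points, $p=\frac13$ and $I=\frac23h_2(\frac14)$. The middle point is the only block. Consider the encoder that raises a flag with probability $\frac34$ when $u_X=0$, and never otherwise. It has rate $I$ and posteriors $0$ and $\frac23$. It attains equality in (8), with $H_u(Y|Z)=H_0=\frac34h_2(\frac13)$.

When $\sigma=1$, the same encoder and posteriors have cross entropy $H_0-\frac\theta3\log2$. The mirror image does equally well when $\sigma=-1$.

For any encoder, let $t$ be the conditional probability of the middle point given $Z$. While the middle posterior lies in $[\frac14,\frac34]$, the derivative of $H(Y|Z)$ with respect to it is at most $\mathbb E[t\log(4/t)]\le2$ in absolute value. By (8) and Lemma 4, the mean loss is at least

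$$\tfrac\theta3\log2-2\theta\sqrt{8\theta^2m}-\tfrac43\theta^2.$$

Taking $\theta$ to be a small multiple of $1/\sqrt m$ gives the bound.

*The term $\tau$.* We may assume $n\ge2^{16}$, since otherwise $\tau\le C/\sqrt m$. Let $\pi$ be uniform and $u_x=\frac12$, and let every point be a block. Take $I=\log2$ and $\theta^2=\tau/64$.

Up to a term that does not depend on the encoder, $I(Y;Z)$ equals $\mathbb ED(P_{Y|Z}\|\frac12)$. For $Z=\sigma(X)$ this is at least $2\theta^2$. For the learner, Lemma 4 and Fano's inequality bound its mean by

$$4\theta^2\,\mathbb E\Big(\sum_x\mathbb P(x|\hat Z)\sigma(x)\Big)^2\le4\theta^2\Big(\mathbb E\bar\sigma(X)^2+\mathbb E\max_x\mathbb P(x|\hat Z)\Big)\le4\theta^2\Big(\frac18+\frac{2\log2}{\log n}\Big)\le\theta^2.$$

So the mean loss is at least $\tau/64$.

*The term $\tau\log^2(e/\tau)$ for random labels.* Use the source in (8), with the middle mass divided equally among $n-2$ one-point blocks. Take $I=\log2$. Write $\ell=\log(1/p)$, and choose the largest $p\le e^{-32}$ with

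$$p/\ell^2\le(n-2)/(2048m).$$

Then $p\ge c\tau\log^2(e/\tau)$. Put $\theta=8/\ell$. Lemma 4 with $m'=pm$ shows that the average of $\mathbb E|\bar\sigma_j|$ is at most $\frac12$.

The labels under $u$ and $\bar u$ can thus be coupled to differ with probability at most $p\theta/2$. By (8) and Fano's inequality,

$$\mathbb EH_{\bar u}(Y|\hat Z)\ge\tfrac12h_2(p)-h_2(p\theta/2).$$

The encoder that reports the likelier class under $u^\sigma$ has conditional entropy at most $h_2(p/2-p\theta)$. Now use $h_2(p)\ge p\ell$, and $h_2(pt)\le pt\ell+p$ for $0\le t\le1$. With Lemma 4, the mean loss is at least $p(\theta\ell/2-3)=p$. ∎

### C. Lower Bounds - Four or More Classes

The remaining term comes from a source with exponentially many optimal encoders. The ties between them are exact, so the same source can be used however large $m$ is.

**Lemma 5.** *Let $k\ge4$ and $0<p\le\frac12$, and let $N$ be even and larger than a constant depending on $k$. There is a source $(\pi,u)$ consisting of $N/2$ blocks of six points and one further point $\star$, together with a number $\beta\asymp N^{2/d}$ and a rate $I\le h_2(p)+p\log(4N)$, with these properties.*

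1. *Every block has mass at most $Cp/N$, and $u_{xy}\ge1/(2k)$ on the blocks.*
2. *The minimum $D_0$ of $\mathbb ED(u_X\|Z)$ over $\Delta$-valued encoders of rate at most $I$ is at most $Cp/\beta$.*
3. *There are directions $e_x$, with $\sum_ye_{xy}=0$ and $\|e_x\|_2\le C$, and minimizers $Z^\sigma$ such that, averaging also over $\sigma$,*
$$\mathbb E[\sigma(X)\langle e_X,\log Z^\sigma\rangle]\ge\frac p{32\sqrt\beta}.$$

**Theorem 3.** *Let $k\ge4$, let $n$ be larger than a constant depending on $k$, and let $n^{-1/(8d)}\le w\le1$. For a suitable $C$, each protocol has $\mathcal L\ge c\,w^a\Lambda/\sqrt m$ whenever $w^a\Lambda/\sqrt m\ge C\tau$.*

*Proof.* Use Lemma 5 with $p=w/8$ and $N\le n$. Then $I\le p\log(4eN/p)\le R$. Let $m'$ bound the expected number of queries in the blocks, and suppose that $m'\ge N\beta$. Set

$$\theta=\alpha\sqrt{N/m'}\le\alpha/\sqrt\beta,$$

where $\alpha$ is a small constant. We take $N$ large enough that $\beta\ge\alpha^{-2}$.

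Using $Z^\sigma$ as both encoder and prediction gives

$$\mathbb EH_{u^\sigma}(Y|Z^\sigma)\le H_u(Y|X)+D_0-\frac{\theta p}{32\sqrt\beta}.\tag{9}$$

For the learner, let $\tilde Z$ be the posterior of $Y$ given $\hat Z$ under $\bar u$. Put $\tilde D=\mathbb ED(u_X\|\tilde Z)\ge D_0$. Since $\mathbb E\bar\sigma_j=0$,

$$\mathbb EH_{\bar u}(Y|\hat Z)=H_u(Y|X)+\tilde D+\theta\,\mathbb E[\bar\sigma(X)\langle e_X,\log(u_X/\tilde Z)\rangle].$$

On the blocks, $|\log(u_{xy}/z_y)|\le C\big(D(u_x\|z)^{1/2}+D(u_x\|z)\big)$. Lemma 4, with $\delta=C\theta^2$, gives $\mathbb E\bar\sigma(X)^2\le Cp\alpha^2$. So the last term has absolute value at most

$$C\theta\big(\alpha\sqrt{p\tilde D}+\tilde D\big)\le C\alpha\theta\big(p/\sqrt\beta+\sqrt\beta\,\tilde D\big).$$

For small $\alpha$ we have $C\alpha\theta\sqrt\beta\le1$. The resulting lower bound is then increasing in $\tilde D$, and we may replace $\tilde D$ by $D_0\le Cp/\beta$. With the second inequality of Lemma 4,

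$$\mathbb EH_{u^\sigma}(Y|\hat Z)\ge H_u(Y|X)+D_0-C\alpha\theta p/\sqrt\beta.$$

Compare this with (9) and fix $\alpha$ small. The mean loss is at least

$$c\,p\sqrt{N/(\beta m')}\asymp\frac{w\,N^{1/2-1/d}}{\sqrt{m'}}.\tag{10}$$

For adaptive labels, take $N\asymp n$ and $m'=m$. For random labels, take $N\asymp n$ and $m'=Cpm$.

For one-shot labels, we hide the blocks. Split $\star$ into several points with the same posterior. This does not change $D_0$, since averaging an encoder over the pieces preserves its distortion and cannot raise its rate. The blocks have total mass at most $Cp$. We can therefore arrange for the alphabet to consist of $K\asymp1/w$ groups with identical lists of masses, and at most one leftover point. One group carries the blocks. The alphabet has at most $3NK+1$ points, so we may take $N\asymp wn$.

The marginal $\pi$ is the same whichever group carries the blocks. Place them in the group with the fewest expected queries, and take $m'=m/K\asymp wm$.

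In all three cases, (10) has order $w^a\Lambda/\sqrt m$. Finally, if $m'<N\beta$, then $p\sqrt{N/(\beta m')}<pN/m'\le C\tau$. The hypothesis excludes this. ∎

**Corollary 1.** *Fix any of the three protocols.*

1. *For $k\ge2$, $m\ge n\ge3$ and $1\le R\le\log n$,*
$$\mathcal L(n,m,R)\asymp\tau_*+\frac{1+w^a\Lambda}{\sqrt m}.$$
2. *For $k\ge4$, large $n$, $m\ge n^2$ and $n^{-1/(8d)}\log n\le R\le\log n$,*
$$\mathcal L(n,m,R)\asymp\Big(\frac R{\log n}\Big)^a\,\frac{n^{1/2-1/(k-1)}}{\sqrt m}.$$

*Proof.* For part 1, the upper bound follows from Theorem 1, because $\mathcal L$ increases with $R$ and $n^{-1/(8d)}\le C/\log n$. Theorem 2 gives the whole lower bound if $k\le3$, if $n$ is bounded, or if $w^a\Lambda/\sqrt m\le C\tau$. Theorem 3 supplies the missing term otherwise. In part 2 we have $w^a\Lambda\ge n^{1/8}$ and $\tau_*\sqrt m\le C\log^2n$, so Theorems 1 and 3 match. ∎

### D. Some Insights

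The three exponents have a common source. A rate of $R$ nats can resolve a fraction of about $w=R/\log n$ of the population in fine detail. Random sampling spends only about $wm$ labels on that fraction. A one-shot design also spends $wm$ there, but it can be misled in this way only if the fraction occupies about $wn$ points. An adaptive design finds the fraction and spends a constant share of all its labels on it. This is visible in (10).

The loss is much smaller than the error in the model. In the second example of Theorem 2, every estimate has

$$\mathbb E\bar\delta\ge\theta(1-\mathbb E|\bar\sigma(X)|)\ge c\sqrt{n/m}.$$

With two classes and selected labels, accuracy $\epsilon$ in $\bar\delta$ thus needs order $n/\epsilon^2$ labels. A type two loss of $\epsilon$ needs only order $n/\epsilon+1/\epsilon^2$.

The results also limit what selection can achieve. For $R\ge1$, the three protocols differ by logarithmic factors. The differences become polynomial in $n$ under the strong compression allowed in part 2 of Corollary 1.

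## VI. Conclusion

We determined the minimax type two information loss for random, one-shot and adaptive labels. With at least four classes and enough labels, the loss factors into a rate term and a data term. The rate term is linear only for adaptive selection, and the best selection can be made before the rate is chosen. The results concern exact bottleneck solutions on finite feature spaces, with fresh labels on repeated queries. We have not determined how the constants grow with the number of classes.

## Appendix

### A. Proof of Lemma 1

Every $\Delta$-valued encoder satisfies $\mathbb ED(v_X\|Z)\ge I_v(X;Y)-I_v(Y;Z)$, with equality if it is reduced. So $Z$ minimizes this distortion at rate at most $I$. The minimum $\mathcal D(I)$ is convex and nonincreasing, and $\mathcal D(0)-\mathcal D(I)\le I$. It therefore has a subgradient $-1/\beta\in[-1,0]$ at $I$. If the subgradient is zero, then $\mathcal D(I)=0$ and $Z=v_X$. Otherwise $Z$ minimizes the Lagrangian $I(X;Z)+\beta\,\mathbb ED(v_X\|Z)$.

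We recall the argument for (2) from [8]. For a finitely supported law $\mu'$ on $\Delta$, put

$$\Psi(\mu')=-\mathbb E\log\sum_z\mu'(z)e^{-\beta D(v_X\|z)}.$$

The Gibbs encoder, proportional to $\mu'(z)e^{-\beta D(v_x\|z)}$, has Lagrangian at most $\Psi(\mu')$. The Lagrangian of $Z$ is $\Psi(\mu)$ plus its mean divergence from the Gibbs encoder of $\mu$. Hence $Z$ is that encoder, and $\mu$ minimizes $\Psi$. Differentiating toward a point mass gives the inequality in (2) on $\Delta$. Homogeneity extends it to $[0,\infty)^k$.

Multiplying $z_y$ by $e^\lambda$ in (2) gives, for all real $\lambda$,

$$\mathbb E[e^{\lambda\beta v_{Xy}}|Z=z]\le\exp(\beta z_y(e^\lambda-1)).$$

By Chernoff's bound on both sides, $\beta(v_{Xy}\log(v_{Xy}/z_y)-v_{Xy}+z_y)$ exceeds $t$ with conditional probability at most $2e^{-t}$. Summing over $y$,

$$\mathbb P(\beta D(v_X\|Z)>t\,|\,Z)\le2ke^{-t/k}.\tag{11}$$

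Since $Z$ is reduced, Markov's inequality gives $\mathbb P(v_{Xy}>e^tZ_y|Z)\le e^{-t}$. This proves the tail bound in (3).

Finally, $g=\log(Z_y/v_{Xy})$ satisfies $\beta v_{Xy}(e^g-1-g)\le M$. If $g\ge-1$, then $e^g-1-g\ge g^2/3$. If $g<-1$, then $e^g-1-g\ge|g|/3$ and $|g|\le M$. Either way, $\beta v_{Xy}g^2\le3M^2$. ∎

### B. Proof of Lemma 2

*The case $i=0$.* Fix $x$ and drop it from subscripts. Put $r_y=(u_y+\varepsilon^2)^{1/2}$, so that $r_y\le\sqrt{\min(u_y,v_y)}+2\varepsilon$. For $p,q\ge0$,

$$\big(\sqrt{\min(p,q)}+2\varepsilon\big)\Big|\log\frac{p+\tau}{q+\tau}\Big|\le6|\sqrt p-\sqrt q|+2\varepsilon L.\tag{12}$$

Indeed, let $g=|\sqrt p-\sqrt q|$. The absolute logarithm is at most $2g/\sqrt{\min(p,q)}$, and also at most $2\log(1+g/\sqrt\tau)\le L+2g/\varepsilon$.

Applying (12) to $(u_y,v_y)$ settles the case $\beta=\infty$. For finite $\beta$, apply it also to $(Z_y,v_y)$, and use (3) and $\beta h(v,Z)^2\le M$. This gives

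$$r_y\Big|\log\frac{Z_y+\tau}{u_y+\tau}\Big|\le C\Big(\frac{M'}{\sqrt\beta}+\varepsilon L\Big),\qquad M'=M\,1\{\sqrt\beta\,\varepsilon\le M\}.\tag{13}$$

Let $\varpi(z)=(1+\beta h(z,u_A)^2)^{-1}$. If $M'>0$ and $X\in A$, then $\sqrt\beta\,h(Z,u_X)\le2M$, so $5M^2\varpi(Z)\ge1$. Conditioning on $Z$ and using (3), we get for every $\ell\ge0$

$$\mathbb E[M'^2;\ M>\ell,\ X\in A]\le Ce^{-\ell/(4k)}\omega(A).\tag{14}$$

With $\ell=0$, (13) and (14) prove the case $i=0$.

*The approximant.* Let $i\ge1$ and $8^i\beta\tau\le1$. Put $\ell=12ki$ and $\alpha=e^{-2\ell}/\beta$. A cell of level $j_0+i$ has diameter at most $2^{-i}/\sqrt\beta$. Choose a point $o$ in the cell, and define

$$b_y=\sqrt{1+\beta o_y},\qquad\phi_y(z)=\log\frac{z_y+\alpha}{o_y+1/\beta},\qquad\psi_y(z)=\log\frac{z_y+\alpha+\tau}{o_y+1/\beta},$$

$$S=\{z\in\Delta:\ \beta h(o,z)^2\le4\ell,\ \ b_y(|\phi_y(z)|+|\psi_y(z)|)\le C_0\ell\ \text{ for all }y\}.$$

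The constant $C_0$ is fixed below. For $p\in\Delta$, let $\mu_p$ be the law proportional to $1_Se^{\beta\langle p,\phi\rangle}\mu$, and let $G(p)$ be the mean of $\psi$ under $\mu_p$. Set $G=0$ if $\mu(S)=0$. Let $\tilde G$ be the first order Taylor polynomial of $G$ at $o$. When $u=u_x$ lies in the cell, define

$$f_i(x,y)=\log\frac{o_y+1/\beta}{u_y+\tau}+\tilde G_y(u).$$

Then $f_i\in\mathcal P_{j_0+i}$.

We have $\beta|u_y-o_y|\le3b_y2^{-i}$, so $|\beta\langle u-o,\phi\rangle|\le C\ell2^{-i}$ on $S$. Along the segment from $o$ to $u$, the first derivative of $G_y$ is the covariance of $\psi_y$ with this quantity. The second derivative is the corresponding third central moment. Hence

$$b_y|\tilde G_y(u)|\le C\ell,\qquad b_y|G_y(u)-\tilde G_y(u)|\le C\ell^34^{-i}.\tag{15}$$

Also $o_y+1/\beta-\tau\ge u_y/2$, so (12) gives

$$r_y\Big|\log\frac{o_y+1/\beta}{u_y+\tau}\Big|\le C(\beta^{-1/2}+\varepsilon L).\tag{16}$$

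Call $x$ *accurate* if $2\ell\sqrt\beta\,\varepsilon\le1$.

*Inaccurate points.* Here $\varepsilon^2/\tau\ge8^i/(4\ell^2)$. This implies $\ell\le CL$ and $\ell/\sqrt\beta\le C\varepsilon L^2$. Use $r_y\le2b_y/\sqrt\beta+\varepsilon$ with (13), (15) and (16) to get

$$r_y(|f|+|f_i|)\le C\big(\varepsilon L^2+\beta^{-1/2}\,\mathbb E[M';M>\ell\,|\,x]\big).\tag{17}$$

*Accurate points.* Here $M'=M$, $r_y\le3b_y/\sqrt\beta$ and $\sqrt\beta\,h(v,o)\le1$. For $0<t\le1/\beta$, (3) gives

$$\sqrt{\beta v_y}\,\Big|\log\frac{Z_y+t}{o_y+1/\beta}\Big|\le3M+\sqrt{\beta v_y}\Big(\log\Big(1+\frac1{\beta v_y}\Big)+\Big|\log\frac{1+\beta v_y}{1+\beta o_y}\Big|\Big)\le CM.\tag{18}$$

We claim that $M\le\ell$ implies $Z\in S$, for a suitable $C_0$. The distance condition follows from the triangle inequality. If $\beta v_y\ge1$, then $b_y\le C\sqrt{\beta v_y}$ and (18) applies. If $\beta v_y<1$, then $b_y\le C$, and both $\beta(Z_y+\alpha)$ and $\beta(Z_y+\alpha+\tau)$ lie in $[e^{-2\ell},C\ell]$. This proves the claim.

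Next we compare the encoder with $\mu_v$. Put

$$\eta_x=\min\Big\{1,\ \mathbb P(M>\ell|x)+\sum_{z\in S}\big(\kappa_x(z+\alpha)-\kappa_x(z)\big)\mu(z)\Big\}.$$

The measure $1_S\kappa_x(\cdot+\alpha)\mu$ is proportional to $\mu_v$ and dominates $1\{M\le\ell\}\kappa_x\mu$. Comparing their masses gives, for every function $g$,

$$\big|\mathbb E[g(Z);M\le\ell\,|\,x]-\mathbb E_{\mu_v}g\big|\le2\eta_x\sup_S|g|.\tag{19}$$

Now write $f(x,y)-f_i(x,y)$ as the sum of five terms:

$$\begin{aligned}&\mathbb E\Big[\log\frac{Z_y+\tau}{o_y+1/\beta};M>\ell\,\Big|\,x\Big]-\mathbb E\Big[\log\frac{Z_y+\alpha+\tau}{Z_y+\tau};M\le\ell\,\Big|\,x\Big]\\&+\big(\mathbb E[\psi_y;M\le\ell\,|\,x]-G_y(v)\big)+\big(G_y(v)-G_y(u)\big)+\big(G_y(u)-\tilde G_y(u)\big).\end{aligned}$$

If $\mu(S)=0$, only the first is nonzero. We bound the absolute value of each term after multiplying by $r_y$.

1. By (13) and (16), the first is at most $C(\varepsilon L+\beta^{-1/2}\mathbb E[M;M>\ell|x])$.
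2. On $M\le\ell$ we have $\sqrt{v_y}\log(1+\alpha/Z_y)\le\sqrt{\alpha v_y/Z_y}\le\sqrt{\alpha e^\ell}$. With (12), the second is at most $C(\varepsilon L+\beta^{-1/2}e^{-\ell/2})$.
3. By (19), the third is at most $C\ell\eta_x/\sqrt\beta$.
4. Let $W=\sqrt\beta\max_yr_y(|\phi_y|+|\psi_y|)$. Then $W\le C\ell$ on $S$. On $M\le\ell$, (18) and accuracy give $W\le CM$. Since $|u_y-v_y|\le3\varepsilon r_y$, we have $|\beta\langle u-v,\phi\rangle|\le C\sqrt\beta\,\varepsilon W\le C$ on $S$. Thus $\mu_p\le C\mu_v$ along the segment from $v$ to $u$. The covariance formula and (19) bound the fourth term by
$$C\varepsilon\,\mathbb E_{\mu_v}W^2\le C\big(\varepsilon\,\mathbb E[M^2|x]+\ell\eta_x/\sqrt\beta\big).$$
5. By (15), the fifth is at most $C\ell^34^{-i}/\sqrt\beta$.

*Summation.* These bounds and (17) show that, for every $x$,

$$r_y^2(f-f_i)^2\le C\varepsilon^2\big(L^4+\mathbb E[M^4|x]\big)+\frac C\beta\Big(\mathbb E[M'^2;M>\ell|x]+1\{x\text{ accurate}\}(\ell^2\eta_x+8^{-i})\Big).$$

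Sum over $y$, and over $x\in A$ with weights $\pi_x$. Either $M\le4kL$ or $\varepsilon^2\le\tau e^{M/(4k)}$, so (3) gives $\mathbb E[\varepsilon_X^2M^4]\le C\rho^2$.

By (14), the accurate points of $A$ have mass at most $C\omega(A)$. The same bound shows that the terms involving $M>\ell$, including the one inside $\ell^2\eta_x$, sum to at most $Ce^{-3i}\omega(A)$.

For the rest of $\eta_x$, note that $x\in A$ and $z\in S$ imply $10\ell\varpi(z)\ge1$. By (2), every $z$ in the support of $\mu$ satisfies

$$\sum_x\pi_x\big(\kappa_x(z+\alpha)-\kappa_x(z)\big)\le(1+k\alpha)^\beta-1\le Ce^{-2\ell}.$$

The summands are nonnegative, so this part contributes at most $C\ell^3e^{-2\ell}\omega(A)$. The whole bracket therefore sums to at most $C8^{-i}\omega(A)$. ∎

### C. Proof of Lemma 3

The argument for (11) applies to multinomial counts, with $N_x$ in place of $\beta$. This gives the tail bound.

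The vector $\zeta$ is a sum of independent centered vectors $\zeta_b$, one for each label, and $|\zeta_b|^2\le2\gamma$. Moreover,

$$\operatorname{Var}\xi_A(g)\le\sum_{x\in A}\frac{\pi_x^2}{N_x}\sum_yu_{xy}g(x,y)^2.$$

So the covariance $\Sigma$ of $\zeta$ has norm at most $\gamma$ and trace at most $k\Gamma$. The rank of $\Pi_j$ is at most $k(k+1)\nu_j(A)$. This proves the two second moment bounds.

By independence,

$$\operatorname{Var}|\Pi_j\zeta|^2\le\sum_b\mathbb E|\Pi_j\zeta_b|^4+2\operatorname{tr}\big[(\Pi_j\Sigma\Pi_j)^2\big]\le4\gamma\,\mathbb E|\Pi_j\zeta|^2.$$

Since $\gamma\le Q(A)^2$, the standard deviation of $T_j^2$ is at most $C2^{-j}Q(A)^2$. Hence

$$\mathbb E\sup_jT_j^2\le\sup_j\mathbb ET_j^2+\sum_j\sqrt{\operatorname{Var}T_j^2}\le CQ(A)^2.\qquad∎$$

### D. Proof of Lemma 4

The likelihood of the transcript $\mathsf T$ factors over the blocks, which gives conditional independence. Pinsker's inequality and the chain rule give

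$$\tfrac12\sum_j\mathbb E\bar\sigma_j^2\le\sum_jI(\sigma_j;\mathsf T)\le I(\sigma;\mathsf T)\le\mathbb E_\sigma D(P^{u^\sigma}_{\mathsf T}\|P^u_{\mathsf T})\le\delta m'.$$

For a test point $X$, the pair $(X,\hat Z)$ is independent of $\sigma$ given $\mathsf T$. The difference of the two entropies in the lemma is therefore

$$I(Y;\sigma|\hat Z,\mathsf T)\le I(Y;\sigma|X,\hat Z,\mathsf T)\le\mathbb ED(u^\sigma_X\|u_X).\qquad∎$$

### E. Proof of Lemma 5

*One triangle.* Let $q_1,q_2,q_3\in\mathbb R^d$ form an equilateral triangle centered at $0$, with $|q_i|^2=q^2=\frac83\log2$. For $t=(t_0,\dots,t_3)$, put

$$F_t(\zeta)=\frac{2^{4/3}}3\sum_{i=1}^3e^{t_i}\exp\big(-\tfrac12|\zeta-(1+t_0)q_i|^2\big).$$

We use the following fact from [12, Lemma 2 and the discussion after it], rescaled to unit variance: *$F_0\le1$, with equality exactly at $\zeta_0=0$ and at $\zeta_j=q_j/2$ for $j=1,2,3$.* It is stated there in the plane, and leaving the plane only decreases $F_0$.

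Let $r_j\in\mathbb R^3$ list the three terms of $F_0(\zeta_j)$. Then $r_0$ is uniform. For $j\ge1$, $r_j$ has $\frac23$ in place $j$ and $\frac16$ elsewhere.

Fix a small $\eta>0$, and put $\Phi_j(t)=\max_{|\zeta-\zeta_j|\le\eta}F_t(\zeta)-1$. The maximizer is unique at $t=0$, so $\Phi_j$ is differentiable there, with gradient $(|\zeta_j|^2-q^2,\ r_j)$. These four rows form an invertible matrix $\mathsf J$. Indeed, $r_1,r_2,r_3$ are independent, and row $0$ minus the mean of the other rows is $(-q^2/4,0,0,0)$.

Choose $0<\varrho\le\eta$ so that two conditions hold for $|t|\le\varrho$. First, $|t-\mathsf J^{-1}\Phi(t)|\le\varrho/2$. Second, $F_t$ is uniformly bounded below $1$ outside the four $\eta$-balls.

*Many triangles.* Choose a large constant $K_0$, and then take $N$ large. For a suitable $\beta\asymp N^{2/d}$, there are centers $o_1,\dots,o_N\in\Delta$ with coordinates at least $2/(3k)$ and mutual Euclidean distances at least $K_0/\sqrt\beta$. Let $U_g$ be a linear isometry from $\mathbb R^d$ onto $\{e:\sum_ye_y=0\}$ with squared norm $\sum_ye_y^2/o_{gy}$. Given parameters $|t_g|\le\varrho$, set

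$$u_{gi}=o_g+(1+t_{g0})U_gq_i/\sqrt\beta,\qquad\lambda_{gi}=\tfrac{2^{4/3}}3e^{t_{gi}},\qquad u_\star=(1,0,\dots,0),\qquad\lambda_\star=1.$$

Define $r_z(x)=\lambda_xe^{-\beta D(u_x\|z)}$ and $F(z)=\sum_xr_z(x)$.

Two estimates hold uniformly in the parameters.

- By Taylor expansion, the three terms of triangle $g$ at $z=o_g+U_g\zeta/\sqrt\beta$ converge to those of $F_{t_g}(\zeta)$ as $\beta\to\infty$, uniformly for bounded $\zeta$.
- By Pinsker's inequality, $r_z(x)\le Ce^{-\beta|u_x-z|^2/2}$. The centers are separated, so the sum of these bounds over triangles centered at least $K_0/(2\sqrt\beta)$ from $z$ tends to zero as $K_0\to\infty$, uniformly in $N$. This remains true with polynomial factors in $\sqrt\beta|u_x-z|$.

Hence $F$ is as close as we wish to $F_{t_g}$ within distance $K_0/(2\sqrt\beta)$ of $o_g$. Let $\tilde\Phi_g\in\mathbb R^4$ list the maxima of $F-1$ over the four $\eta$-balls of triangle $g$. It is continuous in $(t_1,\dots,t_N)$, and we can ensure $|\mathsf J^{-1}(\tilde\Phi_g-\Phi(t_g))|\le\varrho/2$. The map

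$$(t_g)_g\mapsto(t_g-\mathsf J^{-1}\tilde\Phi_g)_g$$

then sends the product of the parameter balls into itself. By Brouwer's theorem it has a fixed point, which we now use. Each $\eta$-ball contains a point $z_{gj}$ with $F(z_{gj})=1$, and $F\le1$ near every center.

Away from the centers, the triangles contribute at most $\frac12$, and $\star$ contributes $z_1^\beta$. If $z_1^\beta>\frac12$, then $1-z_1\le1/\beta$. In that case, for large $\beta$, the triangles contribute at most

$$CNk^\beta(1-z_1)^{\beta/(2k)}\le1-z_1\le1-z_1^\beta.$$

Thus $F\le1$ on all of $\Delta$, with equality at every $z_{gj}$ and at $u_\star$.

*The optimal encoders.* Consider the $3N\times4N$ matrix with entries $r_{z_{gj}}(x)$, $x\ne\star$. By the two estimates above, it is within $O(\eta)$, in maximum row sum norm, of the block diagonal matrix with blocks $(r_0\ r_1\ r_2\ r_3)$. Recall that $3r_0=r_1+r_2+r_3$. So for each $s\in[-1,1]^N$, the matrix has a unique kernel vector $\delta(s)$ with

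$$\delta_{g0}=-3s_g,\qquad\delta_{gj}=s_g+O(\eta)\quad(j\ge1),$$

and $\delta(s)$ is linear in $s$.

Let $\mu^s(z_{gj})=\frac p{16N}(4+\delta_{gj}(s))$, and put the remaining mass at $u_\star$. Give $(Z,X)$ the joint law $\mu^s(z)r_z(x)$. Its $X$-marginal $\pi$ does not depend on $s$, and it satisfies property 1.

Every $\Delta$-valued encoder for this $\pi$ obeys the identity

$$I(X;Z)+\beta\,\mathbb ED(u_X\|Z)=H(X)+\mathbb E\log\lambda_X+\mathbb E\log\frac{\mathbb P(X|Z)}{r_Z(X)}.$$

The last term is nonnegative because $F\le1$, and it vanishes for the encoders just built. Each of them therefore minimizes the distortion at its own rate.

Let $I$ be the rate at $s=0$. Then $I\le H(\mu^0)=h_2(p)+p\log(4N)$. Property 2 follows by summing $\beta D(u_x\|z)r_z(x)\le Ce^{-\beta|u_x-z|^2/4}$ over $x$, since the codeword $u_\star$ has no distortion.

*Equal rates and the gain.* The rate $H(X)-\sum_z\mu^s(z)H(r_z)$ is affine in $s$. Write it as $I+\sum_g\iota_gs_g$. Pair the triangles to form the blocks. In each pair $\{g,g'\}$, choose $b_g,b_{g'}$ with

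$$\max(|b_g|,|b_{g'}|)=1,\qquad\iota_gb_g+\iota_{g'}b_{g'}=0.$$

Let $s_g$ be $b_g$ times the sign of its block, and let $Z^\sigma$ be the resulting encoder. Its rate is exactly $I$. Put $e_{gi}=b_gU_gq_i$.

Since $\mathbb Es_g=0$ and $\pi$ is fixed, the expectation in property 3 equals

$$\mathbb E\sum_gs_g\sum_z(\mu^s-\mu^0)(z)\sum_ir_z(gi)\,\langle U_gq_i,\log(z/u_{gi})\rangle.$$

At $z=z_{gj}$, the inner sum is $\beta^{-1/2}(|\zeta_j|^2-q^2+O(\eta))$. Over the codewords of all other triangles, its absolute values add up to $O(\eta)\beta^{-1/2}$. The codeword $u_\star$ contributes nothing. The expectation is therefore

$$\frac p{16N\sqrt\beta}\sum_g\big(\tfrac34q^2b_g^2+O(\eta)\big)\ge\frac p{16\sqrt\beta}\big(\log2-O(\eta)\big).$$

The constants in $O(\eta)$ depend only on $k$, so a small enough $\eta$ gives property 3. ∎
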